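# THE 0-1 PROBLEMS ON WHICH THE FEASIBILITY PUMP CAN BE MADE EXACT FOR BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasibility pump is a descent method for the objective plus an integrality penalty, and it fails by stalling at bad local minima. We determine when a formulation that does not depend on the objective can remove all of them. Consider a class of 0-1 sets with a polynomial-time membership test and a known feasible point, and integer objectives with entries of absolute value at most $W$. We ask for mixed binary formulations, constructible in time polynomial in the input size and $W$, on which every local minimizer is an optimal solution and the pump, run with a fixed weight, reaches one from any start in polynomially many iterations. We prove that they exist if and only if the integer hull has a fully polynomial approximate extended formulation near each single vertex. Perfect matching therefore has such formulations, although it has no compact linear one. For minimum odd cut and the traveling salesman problem we prove unconditional superpolynomial lower bounds, valid for every penalty that is smooth at the feasible points. For matching, the dependence on $W$ cannot be made polylogarithmic.

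**Key words.** feasibility pump, local minima, exact penalties, extended formulations, radial cones, perfect matching

**AMS subject classifications.** 90C10, 90C26, 90C27, 90C59

## 1. Introduction

Heuristics for integer programming are usually judged by experiment, and little is known about which problems they are able to solve in principle. The feasibility pump (FP) [10] is a case in point. It alternates between rounding a point of the linear programming (LP) relaxation and projecting the result back in the $l_1$ norm. The objective FP [1] also includes the cost $c^Tx$ in the projection.

Boland, Eberhard, Engineer, and Tsoukalas [4] showed that this process is a discrete proximal point method which decreases $c^Tx+rI$, where $I$ is the $l_1$ distance to integrality and $r>0$ is a weight. They associated cycling with the local minima of this function and used cutting planes to remove nonintegral ones. They also observed that the exact proximal regularization of a pure integer program has only optimal local minima when $r$ is small [4, Theorem 3.8]. Evaluating that regularization requires solving an integer program, however, and the property is lost in the LP relaxation that the pump uses.

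Other work has concentrated on the penalty and on the escape mechanism. Exact penalty theorems such as [12] concern global minimizers. Alternative measures of integrality are studied in [7], and a deterministic penalty update in [11]. Running time bounds for a new randomization step on decomposable instances are given in [8].

In this paper we ask when no escape mechanism is needed. We consider

$$
\operatorname{opt}(c):=\min\{c^Tx\mid x\in X\},\qquad \emptyset\ne X\subseteq\{0,1\}^n,\tag{1.1}
$$

for objectives in $C_W:=\{c\in\mathbf Z^n\mid \|c\|_\infty\le W\}$. We seek one mixed binary formulation of $X$, of size polynomial in the input and $W$, on which every local minimizer of $c^Tx+rI$ is an optimal solution for every $c\in C_W$. As usual for extended formulations, the constraints may not depend on $c$.

The natural candidate is the integer hull, but this is often too large. The perfect matching polytope has no extended formulation of subexponential size [17], and no fully polynomial approximate one [5]. We show that the pump needs much less. For classes with a polynomial-time membership test and a known feasible point, our main result (Theorem 2.3) says the following.

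> The pump can be made exact, with polynomially many iterations from every start, if and only if the integer hull can be efficiently approximated by a small LP *near each single vertex*.

This has three consequences, proved in section 6.

- Perfect matching and matroid intersection have formulations of size polynomial in the input and $W$ on which the pump is an exact algorithm, with no cuts, perturbations, or restarts.
- Minimum odd cut has no such formulation, although it is solvable in polynomial time, and neither has the traveling salesman problem. No penalty that is smooth at the feasible points changes this.
- For matching, an exact formulation of subexponential size with penalty $rI$ needs more than $W$ binary variables. Cuts fixed in advance and continuous auxiliary variables are therefore not enough.

The closest earlier work concerns radial cones, which are defined by the constraints active at one vertex. Ventura and Eisenbrand [21] gave compact formulations of these cones for matching. Walter and Weltge [23] proved that none exist for odd cuts or tours, and we use their idea that a radial cone of the odd cut polyhedron encodes the matching polytope. For 0-1 problems, testing optimality is known to be polynomially equivalent to optimization [20]. Those results use a different LP at each vertex and an outside algorithm to move between vertices. Here one polytope serves all vertices, rounding makes the moves, and compact local descriptions turn out to be necessary as well as sufficient.

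Virtual extended formulations [3, 22] avoid the lower bounds for linear formulations in another way, by writing the optimal value as the difference of two LP values. That model includes odd cuts, so it differs from ours. Our bound for tours may also be compared with the obstruction to exact local search in [15], which assumes $\mathrm P\ne\mathrm{NP}$.

The remaining sections are arranged as follows. Section 2 gives the definitions and the main theorem, and section 3 proves necessity. Section 4 constructs the formulation and section 5 analyzes the pump on it. Section 6 treats the examples, and section 7 discusses limitations and open questions. One technical proof is placed in an appendix.

## 2. FP, exact formulations, and local models

A *formulation* of $X$ is a polytope $Q$ of points $w=(x,z,u)$, with $w_{\mathcal I}:=(x,z)\in[0,1]^N$, such that

$$
F:=\{w\in Q\mid w_{\mathcal I}\in\{0,1\}^N\}
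$$

projects onto $X$. Thus $x$ and $z$ are the binary variables and $u$ is continuous. A point of $F$ with $x=v$ is a *lift* of $v$. The *size* of a linear system is its number of inequalities. Distances are measured in the $l_1$ norm, and $\mathbf 1$ is the vector of ones.

Put

$$
I(w):=\sum_{j\in\mathcal I}\min\{w_j,1-w_j\},\qquad \psi(w):=c^Tx+rI(w).
$$

The projection problem with center $y\in\{0,1\}^N$ is

$$
H(y):=\min\{c^Tx+r\|w_{\mathcal I}-y\|_1\mid w\in Q\}.\tag{2.1}
$$

Its objective is affine on $Q$. By the *pump* we mean the discrete proximal point algorithm of [4] with fixed $r$. Starting from any $y^0$, it takes an optimal vertex $w^{k+1}$ of (2.1) with center $y^k$, and a nearest binary vector $y^{k+1}$ to $w^{k+1}_{\mathcal I}$. Ties are broken arbitrarily, and the process is not stopped at the first feasible point. For $k\ge1$,

$$
\psi(w^{k+1})\le H(y^k)\le\psi(w^k).\tag{2.2}
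$$

As in [4], the pump *cycles* at $w^k$ if $H(y^k)=\psi(w^k)$.

If $y$ is a rounding of $w_{\mathcal I}$, then the objective of (2.1) majorizes $\psi$ and equals it at $w$. Hence a local minimizer of $\psi$ solves (2.1) for each of its roundings.

For the lower bounds we allow much more general penalties than $rI$.

**Definition 2.1.** A *penalty* on $Q$ is a continuous function $h:Q\to[0,\infty)$ that vanishes on $F$ and, near each point of $F$, is the restriction of a continuously differentiable function. The pair $(Q,h)$ is *exact for $c$* if every local minimizer of $c^Tx+h(w)$ over $Q$ is a lift of an optimal solution of (1.1). It is *$W$-exact* if it is exact for all $c\in C_W$.

The function $rI$ is a penalty, since it is affine on $Q$ near each point of $F$. So are $r\sum_{j\in\mathcal I}w_j(1-w_j)$ and the functions in [4, Remark 5.7]. By a gradient of $h$ we mean the gradient of a local extension.

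For $v\in X$ let

$$
D_v:=\{x\in\operatorname{conv}X\mid\|x-v\|_1\le\tfrac14\}.
$$

Put $e_v(v):=v$, and $e_v(x'):=v+(x'-v)/(4\|x'-v\|_1)$ for $x'\in X\setminus\{v\}$. The function $\|x-v\|_1$ is affine on the radial cone $v+\operatorname{cone}(X-v)$ and is at least 1 on $X\setminus\{v\}$. Consequently $D_v$ is the part of the radial cone within distance $1/4$ of $v$, and

$$
D_v=\operatorname{conv}\{e_v(x')\mid x'\in X\}.\tag{2.3}
$$

**Definition 2.2.** An *$\varepsilon$-model at $v$* is a polytope $D$, given as the projection of a linear system, such that $D_v\subseteq D\subseteq[0,1]^n$ and $\operatorname{dist}(x,D_v)\le\varepsilon$ for all $x\in D$.

A *class* is a family of nonempty sets $X\subseteq\{0,1\}^n$, each encoded by a string of length $L\ge n$, such that membership in $X$ can be tested, and some $v^0\in X$ can be found, in time polynomial in $L$.

**Theorem 2.3.** *For every class the following are equivalent.*

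1. *Given $X$, $v\in X$, and an integer $\kappa\ge1$, a $(1/\kappa)$-model at $v$ can be constructed in time polynomial in $L$ and $\kappa$.*
2. *Given $X$ and an integer $W\ge1$, a formulation $Q$ and a rational $r>0$ can be constructed in time polynomial in $L$ and $W$ with the following properties. The pair $(Q,rI)$ is $W$-exact. For every $c\in C_W$ and every start, the pump reaches a lift of an optimal solution in a number of iterations polynomial in $L$ and $W$.*
3. *For all $X$ and $W$ there is a $W$-exact pair $(Q,h)$, with any penalty $h$, such that $Q$ can be constructed in time polynomial in $L$ and $W$. Given $v\in X$, a lift of $v$ and a rational gradient of $h$ at that lift can also be computed in such time.*

In particular, if any penalty works in the sense of statement 3, then the pump's own penalty works on another formulation, and the pump converges there in polynomially many iterations. The proof is completed at the end of section 5.

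## 3. General properties of exact formulations

Fix a pair $(Q,h)$, a point $v\in X$, a lift $\bar w$ of $v$, and a gradient $a$ of $h$ at $\bar w$. Let $T$ be the cone of feasible directions of $Q$ at $\bar w$, and write $\Delta_x$ for the $x$-block of $\Delta\in T$. The objectives for which $\bar w$ is stationary form the polyhedron

$$
\Gamma:=\{c\in\mathbf R^n\mid c^T\Delta_x+a^T\Delta\ge0\ \text{ for all }\Delta\in T\}.
$$

The next lemma shows that exactness makes $\Gamma$ an approximate test for the optimality of $v$.

**Lemma 3.1.**

1. *If $(Q,h)$ is exact for $c$ and $v$ is optimal for $c$, then $c\in\Gamma$.*
2. *Let $c\in\Gamma$, and let $(c'_j-c_j)(1-2v_j)>0$ for all $j$. If $(Q,h)$ is exact for $c'$, then $v$ is optimal for $c'$.*

*Proof.* A global minimizer of $c^Tx+h$ is a local one, so exactness implies that the minimum value is $\operatorname{opt}(c)$. In part 1 this value is attained at $\bar w$, which is therefore stationary.

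For part 2 it suffices to show that $\bar w$ is a local minimizer of $c'^Tx+h$. Let $\tau:=\min_j(c'_j-c_j)(1-2v_j)$. Every $\Delta\in T$ has $(1-2v_j)(\Delta_x)_j\ge0$ for all $j$. Thus $\|\Delta_x\|_1$ is linear on $T$, and

$$
c'^T\Delta_x\ge c^T\Delta_x+\tau\|\Delta_x\|_1.
$$

Fix finitely many generators of $T$. For $w\in Q$ write $\Delta:=w-\bar w=\Delta^0+\Delta^1$, where $\Delta^0$ is a nonnegative combination of generators with zero $x$-block and $\Delta^1$ is one of the other generators. By the linearity just noted, $\|\Delta^1\|_1\le C\|\Delta_x\|_1$ for a constant $C$. Both parts therefore tend to zero as $w\to\bar w$.

For $w$ close to $\bar w$ we have $\bar w+\Delta^0\in Q$, and continuous differentiability gives

$$
h(w)\ge h(\bar w+\Delta^0)+a^T\Delta^1-\tau\|\Delta_x\|_1.
$$

Add the last two displays and use $h\ge0$ and $\Delta^1_x=\Delta_x$. This gives $c'^T\Delta_x+h(w)\ge c^T\Delta^1_x+a^T\Delta^1\ge0$. ∎

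**Theorem 3.2.** *Let $W\ge2$, and let $(Q,h)$ be $W$-exact with $Q$ of size $s$. Then every $v\in X$ has a $1/(W-1)$-model of size at most $s+3n+2$. For rational data it can be written down in polynomial time from $Q$, $\bar w$, and $a$.*

*Proof.* Complementing variables preserves $C_W$, so we may take $v=0$. Put $W':=W-1$. Since $\bar w$ minimizes $h$, we have $a^T\Delta\ge0$ on $T$. By LP duality,

$$
A(x):=\min_{\Delta\in T}\{a^T\Delta+W'\|x-\Delta_x\|_1\}
=\max\{-c^Tx\mid c\in\Gamma,\ \|c\|_\infty\le W'\}.\tag{3.1}
$$

Let

$$
D:=\{x\ge0\mid\mathbf 1^Tx\le\tfrac14,\ A(x)\le\tfrac14\}.
$$

The first expression for $A$ gives a description of the stated size.

Let $x\in D_v$, and let $c$ be feasible in the maximum in (3.1). Then $c':=\lfloor c\rfloor+\mathbf 1\in C_W$, so $0$ is optimal for $c'$ by Lemma 3.1, part 2. Hence

$$
-c^Tx\le(c'-c)^Tx\le\mathbf 1^Tx\le\tfrac14.
$$

This proves $D_v\subseteq D$.

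Now let $x\in D$ and $\|g\|_\infty\le1$, and put $\sigma:=-\min\{g^Tx'\mid x'\in D_v\}\in[0,1/4]$. By (2.3), the linear form $g+4\sigma\mathbf 1$ is nonnegative on $X$. So is

$$
c:=\lceil (W'/2)(g+4\sigma\mathbf 1)\rceil\in C_{W'}.
$$

Lemma 3.1, part 1, gives $c\in\Gamma$, and then (3.1) gives

$$
-\tfrac14\le c^Tx\le (W'/2)(g^Tx+\sigma)+\tfrac14.
$$

Thus $g^Tx\ge-\sigma-1/W'$. Since this holds whenever $\|g\|_\infty\le1$, we have $\operatorname{dist}(x,D_v)\le1/W'$. ∎

## 4. Incorporating local models within one formulation

We now turn to sufficiency, which we prove in a slightly stronger form.

**Theorem 4.1.** *Suppose a class satisfies statement 1 of Theorem 2.3. Let $X$, $W$, and $r$ be given, where $1/r\ge8n$ is an integer. In time polynomial in $L$, $W$, and $1/r$, one can construct a formulation $Q$ with the following properties.*

1. *For every real $c$ with $\|c\|_\infty\le W$ and every start, the pump reaches a lift of some $v$ with $c^Tv<\operatorname{opt}(c)+1$. The number of iterations is polynomial in $L$, $W$, and $1/r$, and the pump can cycle only at such lifts.*
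2. *The pair $(Q,rI)$ is $W$-exact.*

The idea is as follows. The current solution $v$ is stored in many binary copies, so that it is too expensive for a projection to disturb it. The stored solution selects the local model at $v$, inside which $x$ moves toward an improving vertex. The pump records that vertex one bit at a time in a second store, and then the two stores exchange roles.

The difficulty is that changing a bit means crossing a penalty barrier of height $r/2$, and there are many more than $1/r$ bits to change. We therefore keep one *probe* variable close to $1/2$ while a vertex is being recorded. The barrier is then paid once, and each further change costs almost nothing.

The use of two alternating stores comes from reductions for local search [18]. The local step is a perturbed form of the $l_1$ steepest edge step for 0-1 polytopes; see [6].

We first place all local models in a single well-conditioned system. For a Boolean circuit with input $v\in\{0,1\}^n$, let $p(v)\in\{0,1\}^\ell$ list the inputs, followed by the gate values in order of evaluation. The next lemma is proved in Appendix A.

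**Lemma 4.2.** *Assume statement 1 of Theorem 2.3. In time polynomial in $L$ and $\kappa$ one can construct a circuit of NAND gates, an integer $\Lambda\ge1$ bounded by a polynomial in $L$ and $\kappa$, and a polytope $U$ of points $(p,x,u)$ with $p\in[0,1]^\ell$ and $x\in[0,1]^n$, such that the following hold.*

1. *For $v\in X$, the set $D'_v:=\{x\mid(p(v),x,u)\in U\text{ for some }u\}$ is a $(1/\kappa)$-model at $v$.*
2. *For $v\in X$ and $(p,x,u)\in U$, we have $\operatorname{dist}(x,D'_v)\le\Lambda\|p-p(v)\|_1$.*
3. *If $(p,x,u)\in U$ and $\bar p$ is binary with $\|p-\bar p\|_1<1/2$, then $\bar p=p(v)$ for some $v\in X$.*

**Constants and variables.** Set

$$
\alpha:=\frac1{16n},\qquad\beta:=\frac{\alpha}{8n},\qquad\varepsilon:=\frac{r\beta}{2(W+1)}.
$$

Apply Lemma 4.2 with $\kappa=1/\varepsilon$, and then set

$$
K:=\frac{16nW\Lambda}{r},\qquad m:=K\ell,\qquad\gamma:=\frac{\beta}{4m},\qquad\eta:=\frac\gamma8.
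$$

The variables declared binary are $x\in[0,1]^n$, a vector $q\in[0,1]^n$, two *stores* $z^1,z^2\in[0,1]^m$, and a scalar $t$. The vector $q$ will mark the coordinates of $v$ that are to change. The variable $t$ is kept in $[0,1/4]$, so its penalty is $rt$. This lets us charge a small cost without altering the objective $c^Tx$.

**The cost function.** Let $\langle p\rangle$ be the concatenation of $K$ copies of $p$, and let $\oplus$ denote addition modulo 2. For binary $v,q$ and $\zeta\in\{0,1\}^m$, the equation $\zeta=\langle p(v\oplus q)\rangle$ amounts to $m$ rules:

- for $k\le n$, $\zeta_k=v_k\oplus q_k$;
- for $n<k\le\ell$, $\zeta_k$ is the NAND of the earlier entries that feed gate $k$;
- for $k>\ell$, $\zeta_k=\zeta_{k-\ell}$.

Let $\lambda(v,q,\zeta)$ be the length of the longest common prefix of $\zeta$ and $\langle p(v\oplus q)\rangle$. The first $i$ rules hold exactly when $i\le\lambda$.

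Now let $(v,q,\zeta)$ range over the unit cube. For each of the first $i$ rules and each binary assignment violating it, form 1 minus the distance from the variables of that rule to the assignment. Let $V_i(v,q,\zeta)$ be the maximum of these $O(m)$ affine functions and 0. Then $V_i$ is convex, is 1-Lipschitz, and takes values in $[0,1]$. At binary points it is 0 if $i\le\lambda$ and 1 otherwise.

For $0\le i\le m$ define, on the unit cube,

$$
\theta_i(x,v,q,\zeta):=\alpha\sum_{j=1}^n\max\{0,|x_j-v_j|-q_j\}+\beta\,\mathbf 1^Tq+\gamma\bigl(m-i+mV_i(v,q,\zeta)\bigr).\tag{4.1}
$$

This function is convex. An upper bound on it can be imposed by polynomially many linear inequalities with bounded auxiliary variables. We have $0\le\theta_i\le\alpha n+\beta n+2\gamma m\le1/8$, and the Lipschitz constant of $\theta_i$ is at most $\alpha+\beta+\gamma m\le1/2$.

**The modes.** We define a family of polytopes, called *modes*. Each includes the bounds on the binary variables and the constraint $(p,x,u)\in U$, with $p$ and $u$ continuous. Write $p_{[n]}:=(p_1,\dots,p_n)$.

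There are two *rest modes*, $\nu=1,2$. They require

$$
z^\nu=\langle p\rangle,\qquad x=p_{[n]},\qquad t=0.
$$

A *working mode* is specified by four choices:

- an index $\nu\in\{0,1,2\}$, which determines the *written store*, namely $z^2$ if $\nu=1$ and $z^1$ otherwise;
- a number $i\in\{0,\dots,m\}$;
- a coordinate of $q$ or of the written store, called the *probe*;
- a bit $b$.

Number the working modes $\mu=1,\dots,\bar\mu$. Mode $\mu$ requires $z^\nu=\langle p\rangle$ if $\nu\ne0$, and $p=p(v^0)$ if $\nu=0$. It fixes the probe at $\frac12+\eta(2b-1)$ and imposes

$$
\theta_i(x,p_{[n]},\hat q,\hat\zeta)+\mu\xi\le t\le\tfrac14.\tag{4.2}
$$

Here $(\hat q,\hat\zeta)$ consists of $q$ and the written store, with the probe replaced by the constant $b$.

The number $\xi$ only breaks ties. By Cramer's rule we can compute an integer $\Theta\ge1$ of polynomial encoding length such that, when $\xi=0$, the coordinates of each vertex of each mode have a common denominator at most $\Theta$. We take

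$$
\xi:=\frac{\gamma}{4\bar\mu\Theta^2}.
$$

The left side of (4.2) is then always at most $1/4$.

In any mode, a coordinate of $(q,z^1,z^2)$ is called *loose* unless it is the probe or belongs to $z^\nu$ with $\nu\ne0$.

**The polytope.** Let $Q$ be Balas's extended formulation [2] of the convex hull of the modes. It has a scaled copy of the variables and a multiplier for each mode, all continuous. We identify a mode with the face of $Q$ on which its multiplier is 1. Then $Q$ is the convex hull of these faces, and each vertex lies in one of them. The construction takes polynomial time and does not use $c$.

If $w\in F$, then all points used in a decomposition of $w$ into modes have the same binary block as $w$. None lies in a working mode, since the probe is fractional. Lemma 4.2, part 3, now gives $x\in X$. Conversely, each $v\in X$ has a lift in a rest mode. Thus $Q$ is a formulation of $X$.

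## 5. An analysis of cycling in the formulation

Fix a real vector $c$ with $\|c\|_\infty\le W$. Call a point of a mode *regular* if its loose coordinates are binary and $p=p(v)$ for some $v\in X$. Such a point has $\|x-v\|_1\le1/4+\varepsilon<1/2$. Its rounding is therefore unique: $x$ rounds to $v$, the probe to $b$, and $t$ to 0. A regular point of a rest mode is a lift of $v$.

We first show that the projection never profits from a fractional store.

**Lemma 5.1.** *Let $y$ be a center whose $t$-coordinate is 0. Then*

$$
H(y)\le c^Tv^0+r(n+1),\tag{5.1}
$$

*and every optimal solution of (2.1) that lies in a mode is regular.*

*Proof.* Choose a working mode with $\nu=0$ whose bit $b$ agrees with $y$ at the probe. Take $x=v^0$, $t=1/4$, and the loose coordinates as in $y$. This proves (5.1).

Let $w$ be an optimal solution in some mode. Since $|c^T(x-v^0)|\le nW$, we obtain

$$
r\|w_{\mathcal I}-y\|_1\le2nW.\tag{5.2}
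$$

In a working mode, optimality forces $t$ to equal its lower bound in (4.2). In the modifications below we keep it at that bound.

Moving the loose coordinates to their values in $y$ reduces their distance to $y$ by some amount and increases $t$ by at most half that amount. Hence they already agree with $y$. This finishes the case $\nu=0$.

Let $\nu\ne0$, and consider the part of $y$ that corresponds to $z^\nu$. Let $\bar p_k$ be a majority value among its $K$ copies of position $k$, and let $\rho_k\le1/2$ be the fraction of those copies that disagree with $\bar p_k$. The contribution of $z^\nu$ to $\|w_{\mathcal I}-y\|_1$ is

$$
K\sum_{k=1}^{\ell}\bigl(\rho_k+(1-2\rho_k)|p_k-\bar p_k|\bigr).\tag{5.3}
$$

By (5.2) this is at most $K/8$. Thus every $\rho_k\le1/8$, and $d:=\|p-\bar p\|_1\le1/6$. Lemma 4.2, part 3, gives $\bar p=p(v)$ with $v\in X$.

Replace $p$ by $\bar p$. Replace $x$ by a nearest point of $D'_v$ in a working mode, and by $v$ in a rest mode. After adjusting $z^\nu$, $t$, and the auxiliary variables, we have a point of the same mode. The vector $x$ has moved by at most $\Lambda d$, by Lemma 4.2, part 2, in a working mode, and because $x=p_{[n]}$ in a rest mode.

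By (5.3), the cost of the store falls by at least $\frac34rKd=12nW\Lambda d$. The other terms of the objective rise by at most

$$
(W+r)\Lambda d+\tfrac r2(\Lambda+1)d\le2W\Lambda d.
$$

Optimality implies $d=0$. ∎

Next we show that single changes to $q$ identify a point of $X$. For $v\in X$ and binary $q$ put

$$
f_q(x):=c^Tx+r\|x-v\|_1+r\alpha\sum_{j:\,q_j=0}|x_j-v_j|+r\beta\,\mathbf 1^Tq,
\qquad G(q):=\min_{x\in D'_v}f_q(x).
$$

**Lemma 5.2.** *For each $v\in X$ and binary $q$, at least one of the following holds.*

1. *Some binary $q'$ differing from $q$ in one coordinate has $G(q')\le G(q)-r\beta/2$.*
2. *The point $v':=v\oplus q$ lies in $X$, and $c^Tv'+r\|v'-v\|_1\le G(q)+r\beta/2$.*

*Proof.* The function $f_q$ is affine on the unit cube and $(W+1)$-Lipschitz. By (2.3) it attains its minimum over $D_v$ at $x=e_v(x')$ for some $x'\in X$. Since $D'_v$ is an $\varepsilon$-model,

$$
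f_q(x)\le G(q)+(W+1)\varepsilon=G(q)+r\beta/2.
$$

Suppose $q_j\ne v_j\oplus x'_j$ for some $j$, and obtain $q'$ by changing $q_j$. If $q_j=1$, then $x_j=v_j$, so $f_{q'}(x)=f_q(x)-r\beta$. If $q_j=0$, then $|x_j-v_j|\ge1/(4n)$, so

$$
f_{q'}(x)\le f_q(x)-\frac{r\alpha}{4n}+r\beta=f_q(x)-r\beta.
$$

As $x\in D'_v$, both cases give alternative 1.

Otherwise $x'=v\oplus q$. If $x'=v$, then $x=x'$. If not, then $x$ lies strictly between $v$ and $x'$, and $f_q(x)\le f_q(v)$. In either case $f_q(x')\le f_q(x)$, because $f_q$ is affine. This gives alternative 2. ∎

**Lemma 5.3.** *Let $w$ be regular, with $p=p(v)$ and rounding $y$. Then*

$$
H(y)\le\psi(w)-r\gamma/2,
$$

*unless $w$ lies in a rest mode and $c^Tv<\operatorname{opt}(c)+1$.*

*Proof.* In each case we exhibit a feasible point of (2.1) whose loose coordinates agree with $y$.

Suppose first that $w$ lies in a rest mode, so that $\psi(w)=c^Tv$. Let $x'\in X$ satisfy $c^Tx'\le c^Tv-1$. Use a working mode with the same $\nu$ and with $b$ agreeing with $y$, and take $x=e_v(x')$ and $t=1/4$. Since $r\le1/(8n)$,

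$$
H(y)\le c^Tv-\frac1{4n}+r\Bigl(\frac14+\frac12+\frac14\Bigr)\le\psi(w)-r.
$$

Now suppose that $w$ lies in a working mode. For the rest of the proof, let $q$ and $\zeta$ denote the blocks of $y$ corresponding to $q$ and to the written store. These are the vectors $\hat q,\hat\zeta$ in (4.2). Define

$$
\Phi(q,\zeta):=G(q)+r(\tfrac12-\eta)+r\gamma\bigl(m-\lambda(v,q,\zeta)\bigr).
$$

We have $I(w)=\|x-v\|_1+\frac12-\eta+t$. Also $m-i+mV_i\ge m-\lambda$ for every $i$. Hence (4.1) and (4.2) give $\psi(w)\ge\Phi(q,\zeta)$.

Let the binary vector $(q',\zeta')$ differ from $(q,\zeta)$ in one coordinate. Use the working mode with the same $\nu$, with that coordinate as probe, with $b$ its new value, and with $i=\lambda(v,q',\zeta')$. Choose $x\in D'_v$ to minimize $f_{q'}$ and take $t$ minimal. The probe is at distance $\frac12+\eta$ from its value in $y$, so

$$
H(y)\le\Phi(q',\zeta')+2r\eta+r\bar\mu\xi\le\Phi(q',\zeta')+r\gamma/2.
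$$

It therefore suffices to find a single change that lowers $\Phi$ by at least $r\gamma$.

If $\lambda<m$, changing $\zeta_{\lambda+1}$ does so. If alternative 1 of Lemma 5.2 holds, the change in $q$ lowers $\Phi$ by at least $r\beta/2-r\gamma m=r\gamma m$.

In the remaining case alternative 2 holds and $\zeta=\langle p(v')\rangle$. Use the rest mode of the written store, with $x=v'$. Then

$$
H(y)\le c^Tv'+r\|v'-v\|_1\le G(q)+r\beta/2\le\Phi(q,\zeta)-r/4.
$$

This completes the proof. ∎

*Proof of Theorem 4.1.* Since $t\le1/4$ on $Q$, every rounding has $t$-coordinate 0. By Lemma 5.1, the vertex $w^k$ is regular for $k\ge2$. The same lemma shows that any vertex at which the pump cycles is regular. Lemma 5.3 then proves the claim about cycling.

We have $\psi\ge c^Tv^0-nW$ on $Q$, and $\psi(w^2)\le c^Tv^0+r(n+1)$ by (5.1). By (2.2) and Lemma 5.3, each further iteration lowers $\psi$ by at least $r\gamma/2$ until a lift of the required kind is reached. This takes at most

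$$
2+\frac{4nW}{r\gamma}\tag{5.4}
$$

iterations, which proves part 1.

For part 2 we must also treat local minimizers that are not vertices. Let $c\in C_W$, let $w$ be a local minimizer of $\psi$, and let $y$ be a rounding of $w_{\mathcal I}$. Then $w$ solves (2.1).

The minimum of (2.1) over working mode $\mu$ equals its minimum for $\xi=0$ plus $r\mu\xi$. The same holds for the rest modes with $\mu=0$. Since $c/r$ is integral, the minima for $\xi=0$, divided by $r$, have denominators at most $\Theta$. Two of these minima are therefore equal or differ by at least $r/\Theta^2>r\bar\mu\xi$. It follows that a working mode cannot tie with any other mode.

If a working mode were optimal, $w$ would lie in it and be regular. Lemma 5.3 would then contradict $H(y)=\psi(w)$. Hence $w=(1-\tau)w'+\tau w''$, where $0\le\tau\le1/2$ and $w',w''$ are optimal solutions lying in rest modes. They are regular by Lemma 5.1.

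The binary vector $y':=w'_{\mathcal I}$ is also a rounding of $w_{\mathcal I}$, so $w$ solves (2.1) with center $y'$. The same is then true of $w'$, and of $w''$ if $\tau>0$. Thus $H(y')=\psi(w')$. Lemma 5.3 and the integrality of $c$ give $H(y')=\operatorname{opt}(c)$. If $\tau>0$, then

$$
c^Tx''+r\|w''_{\mathcal I}-y'\|_1=\operatorname{opt}(c)
$$

with $x''\in X$, which forces $w''_{\mathcal I}=y'$. Hence $w$ is a lift of an optimal solution. ∎

*Remark 5.4.* Lemmas 5.1 to 5.3 remain true on the same $Q$ for every weight in $[r,1/(8n)]$, because a larger weight only weakens the requirements on $K$ and $\varepsilon$. Regular points have $I\le2$, so raising the weight within this interval adds at most $1/(4n)$ to $\psi$ in total. The bound (5.4) therefore holds for every nondecreasing sequence of weights in this interval.

*Proof of Theorem 2.3.* Statement 1 implies statement 2 by Theorem 4.1 with $r=1/(8n)$.

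Assume statement 2 and take $h=rI$. The point $v$ is the unique optimum for $c=\mathbf 1-2v$, so running the pump with this objective finds a lift $\bar w$ of $v$ in polynomial time. A gradient there has entries $r(1-2\bar w_j)$ for $j\in\mathcal I$ and 0 elsewhere. This proves statement 3.

Finally, statement 3 implies statement 1 by Theorem 3.2 with $W=\kappa+1$. ∎

## 6. Matchings, odd cuts, and tours

We write $\delta(S)$ for the set of edges leaving a node set $S$, $\chi^J$ for the incidence vector of $J$, and $x(J):=\sum_{j\in J}x_j$.

**Corollary 6.1.** *The statements of Theorem 2.3 hold for the perfect matchings of a graph that has one. They also hold for the common independent sets of two matroids with polynomial-time independence tests.*

*Proof.* In both cases the radial cones have extended formulations computable in polynomial time. Adding the inequality $(\mathbf 1-2v)^T(x-v)\le1/4$ gives $D_v$ exactly.

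For matching this is the result of [21], and we recall a short argument. By Edmonds's description of the polytope [19], the radial cone at a perfect matching $M$ is given by the degree equations, nonnegativity off $M$, and $x(\delta(S))\ge1$ for all $S$ with $|\delta(S)\cap M|=1$. We may add $x\ge0$, which is valid on $D_v$. By the max-flow min-cut theorem, the cut constraints then say that for each $e\in M$ a unit flow can be sent between the ends of $e$. The capacities are 1 on $M\setminus\{e\}$ and are given by $x$ elsewhere.

Adjacent vertices of a matroid's independent set polytope differ in at most two coordinates [19]. Each radial cone is therefore generated by $O(n^2)$ directions, which independence tests identify. By the matroid intersection theorem [19], the cone we need is the intersection of two such cones. ∎

The perfect matching polytope is described by constraints with coefficients in $\{0,\pm1\}$. Thus, by [17], any fixed LP relaxation that gives the right optimal value on the complete graph for all $c\in C_1$ has exponential size. Corollary 6.1 shows that alternating one LP with rounding is exponentially more compact.

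Our lower bounds use the following theorem. It is the case $\varepsilon=1/2$ of [5, Theorem 3.1], rewritten by means of the degree equations.

**Theorem 6.2** (Braun and Pokutta). *Let $k$ be even. Suppose a polyhedron contains the incidence vectors of all perfect matchings of $K_k$, and all its points $g$ satisfy $g(\delta(S))\ge1/2$ for every node set $S$ of odd cardinality. Then every extended formulation of it has size $2^{\Omega(k)}$.*

An *odd cut* of $K_k$, for even $k$, is a set $\delta(S)$ with $|S|$ odd. Every linear function can be minimized in polynomial time over the edge sets that contain an odd cut: take all negative edges, set their costs to zero, and apply [14].

**Theorem 6.3.** *Let $n=\binom k2$. Suppose $(Q,h)$ is exact for every $c\in\{0,\dots,4n+2\}^n$, where $h$ is any penalty in the sense of Definition 2.1.*

1. *If $k$ is even and $X$ consists of the edge sets of $K_k$ that contain an odd cut, then $Q$ has size $2^{\Omega(k)}$.*
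2. *If $X$ consists of the Hamiltonian cycles of $K_k$, then $Q$ has size $2^{\Omega(\sqrt k)}$.*

*Proof.* Let $Q$ have size $s$. For a point $v\in X$ to be chosen below, take $\Gamma$ as in section 3 and put

$$
P:=\{g\in[0,1]^n\mid g^Tv=1,\ \mathbf 1+4ng\in\Gamma\}.
$$

By the Farkas lemma, $\Gamma$ has an extended formulation with one sign constraint for each inequality active at $\bar w$. Hence $P$ has one of size at most $s+2n$.

Let $g\in P$ and $c:=\mathbf 1+4ng$. Let $c'$ be the integer vector with $0<(c'_j-c_j)(1-2v_j)\le1$ for all $j$. Its entries lie in $\{0,\dots,4n+2\}$, so $v$ is optimal for $c'$ by Lemma 3.1, part 2. As $\|c'-4ng\|_\infty\le2$, we get $4ng^T(x-v)\ge-2n$ for $x\in X$. That is,

$$
g^Tx\ge\tfrac12\qquad\text{for all }g\in P,\ x\in X.\tag{6.1}
$$

For part 1 take $v=\chi^{\delta(\{1\})}$. This point has minimum cardinality in $X$. Every perfect matching $M$ meets it once and meets every odd cut at least once. Thus $v$ is optimal for $\mathbf 1+4n\chi^M$, and $\chi^M\in P$ by Lemma 3.1, part 1. Now (6.1) and Theorem 6.2 give the bound.

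For part 2 let $k_0$ be even. The odd cuts of $K_{k_0}$ are the restrictions, to variables indexed by the edges, of the satisfying assignments of a 3-CNF formula of length $O(k_0^2)$. One uses a further variable for each node and a chain of variables for the parity.

The standard reduction from satisfiability to Hamiltonian cycle, as used in [9], gives a graph $G_0$ with $O(k_0^2)$ nodes and one marked edge for each edge of $K_{k_0}$. The Hamiltonian cycles of $G_0$, restricted to the marked edges, are exactly the odd cuts. The reduction produces edges used by every Hamiltonian cycle. By subdividing one of them, we may assume that $G_0$ has exactly $k$ nodes, with $k_0=\Omega(\sqrt k)$.

Let $v$ be a Hamiltonian cycle of $G_0$ that encodes $\delta(\{1\})$. Restrict $P$ by setting $g=1$ outside $G_0$ and $g=0$ on the unmarked edges of $G_0$, and project onto the marked edges.

Suppose a vector $g$ of this form is a perfect matching of $K_{k_0}$ on the marked edges. Then $g^Tv=1$. Also $g^Tx\ge1$ for every $x\in X$, since $x$ either leaves $G_0$ or encodes an odd cut. All tours have the same cardinality, so Lemma 3.1, part 1, gives $g\in P$. By (6.1), Theorem 6.2 applies to the projection, and $s+2n\ge2^{\Omega(k_0)}$. ∎

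No computability assumption on $Q$ or $h$ was used here. Our last result shows that the many auxiliary binary variables of section 4 are unavoidable.

**Proposition 6.4.** *Let $X$ be the set of perfect matchings of $K_k$, with $k\ge4$ even. If $(Q,rI)$ is $W$-exact and has $N\le W$ binary variables, then $Q$ has size $2^{\Omega(k)}$.*

*Proof.* Suppose $r\ge1$, and let $c$ be the $j$th unit vector. Wherever $x_j\ge1/2$ we have $\psi\ge x_j+r(1-x_j)\ge1$. A lift of a matching that uses edge $j$ is then a local minimizer, and it is not optimal. Hence $r<1$.

Now take $c=W\chi^{\delta(S)}$ with $|S|$ odd. Exactness gives $\psi\ge\operatorname{opt}(c)\ge W$ on $Q$. Since $rI\le N/2\le W/2$, every point of $Q$ satisfies $x(\delta(S))\ge1/2$. Apply Theorem 6.2 to the projection of $Q$ onto $x$. ∎

Thus the length of an exact formulation of matching cannot be polynomial in $k$ and $\log W$. If only cuts and continuous variables are added, then $N=n$, and exponential size is already necessary for $W=n$.

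## 7. Further directions

The formulations of section 4 have polynomial size of high degree, and we do not propose them for computation. They do show that auxiliary binary variables can remove local minima that no small family of cuts fixed in advance can remove. A small, natural formulation of this kind for matching would be of interest, as would experiments with partial versions of the construction.

Our lower bounds have two limits. First, they require local minimizers to be feasible points, and so do not cover formulations whose local minimizers merely round to optimal solutions. Second, they concern one polytope chosen before the objective. Cuts generated during the run, as in [4], depend on the objective and are not covered.

It is suggested in [4] that decreasing the weight in some phases may be useful. Theorem 2.3 describes what is possible with a single weight, and odd cuts give a concrete test of whether a varying weight can do more. We also leave open the corresponding characterizations for general integer variables and for semidefinite projection problems.

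## Appendix A. Proof of Lemma 4.2

We begin by rescaling one model so that it has a polynomial error bound. A related normalization of extended formulations appears in [16].

Let $D\subseteq[0,1]^n$ be a nonempty polytope given as the projection of a rational system. Add the bounds $0\le x\le\mathbf 1$. Each vertex of $D$ has a preimage of polynomial encoding length, so we may also bound the auxiliary variables without changing $D$.

Use the slacks of the inequalities as coordinates. Delete those that vanish identically, and divide each of the other $s\ge1$ by its maximum. This gives a polytope

$$
P=\mathcal A\cap\mathbf R^s_+\subseteq[0,1]^s,
$$

where $\mathcal A$ is an affine space. Each $x_j$ is one of the original slacks. Hence $D=EP$ for a matrix $E$ with entries in $[0,1]$ and at most one nonzero entry in each row and column. Averaging maximizers of the $s$ coordinates gives $u^\circ\in P$ with $u^\circ\ge\mathbf 1/s$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\mathcal A-u^\circ$. All these data are rational and computable in polynomial time.

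For $u\in[0,1]^s$ put

$$
d:=\|\Pi(u-u^\circ)\|_1,\qquad u':=u-\Pi(u-u^\circ),\qquad u'':=\frac{u'+sd\,u^\circ}{1+sd}.
$$

We have $u'\in\mathcal A$ and $u'\ge-d\mathbf 1$, so $u''\in P$. Moreover $u'-u''=sd(u''-u^\circ)$ has norm at most $s^2d$. For every $x$ it follows that

$$
\operatorname{dist}(x,D)\le\|x-Eu\|_1+(1+s^2)d.
$$

The equations $x-Eu=0$ and $\Pi(u-u^\circ)=0$ have coefficients and constants of absolute value at most $s$. Multiply them by their common denominator and divide by a power of 2, so that the overall factor lies in $[1/(2s),1/s]$. We obtain a matrix $R$ with dyadic entries in $[-1,1]$ such that

$$
D=\{x\mid R(x,u,1)=0\text{ for some }u\in[0,1]^s\}
$$

and

$$
\operatorname{dist}(x,D)\le4s^3\|R(x,u,1)\|_1\qquad\text{for all }x\text{ and all }u\in[0,1]^s.\tag{A.1}
$$

Now consider the algorithm that tests whether $v\in X$ and, if so, computes a $(1/\kappa)$-model at $v$ and its matrix $R_v$. Padding with zero rows and columns preserves (A.1). We may therefore assume that all $R_v$ have the same dimensions and the same denominator $2^B$, with $s$ and $B$ polynomial in $L$ and $\kappa$. Write each entry as a difference of two sums $\sum_{b=0}^B2^{-b}p_b$ with binary digits $p_b$. The standard simulation of algorithms by circuits gives, in polynomial time, a NAND circuit that outputs the membership bit and all these digits. We give each output its own gate.

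Define $U$ by the following constraints. All of $p,x,u$ lie in unit cubes, and the membership output equals 1. A gate $k$ with inputs $i,j$ satisfies

$$
p_k+p_i\ge1,\qquad p_k+p_j\ge1,\qquad p_i+p_j+p_k\le2.\tag{A.2}
$$

Finally, impose $R(x,u,1)=0$, with the entries of $R$ expanded in the digit variables. Each digit $p_i$ occurs in exactly one product $p_i\omega$, where $\omega$ is a coordinate of $(x,u,1)$. Replace that product by a further auxiliary variable $\pi_i$, subject to the McCormick inequalities [13]

$$
0\le\pi_i\le p_i,\qquad p_i+\omega-1\le\pi_i\le\omega.
$$

For either binary value $\bar p_i$, these imply $|\pi_i-\bar p_i\omega|\le|p_i-\bar p_i|$.

At $p=p(v)$ all products are exact, which proves part 1. For any point of $U$ and any $v\in X$, the same estimate gives

$$
\|R_v(x,u,1)\|_1\le\|p-p(v)\|_1.
$$

Part 2 now follows from (A.1), with $\Lambda=4s^3$.

For part 3, the constraints (A.2) and the membership equation have integer data, and their coefficients have absolute value at most 2, even when $i=j$. A binary $\bar p$ at distance less than $1/2$ from $p$ violates each of them by less than 1, and hence satisfies them. It is therefore the evaluation of the circuit on an input $v\in X$. ∎
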